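# When Is a Contraction Fixed Point as Simple as Its Data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quasi linear fixed point equation $V=f(\pi_1+\beta E_1V,\dots,\pi_m+\beta E_mV)$ in $d$ state variables. We assume that the data are *sparse*: the payoffs are uniformly approximated by short sums of plane waves or product functions, with coefficient sums controlled independently of $d$, and the conditional expectation operators have a comparable description. This allows Gaussian vector autoregressions with arbitrary matrices, independent Markov components, and certain bounded nonlinear drifts. All variables may be persistent and equally important.

If $f$ is real analytic with computable Taylor coefficients, as in the dynamic logit model, an explicit deterministic algorithm approximates the fixed point within $\varepsilon$ on the whole state space at total cost $c(d)N\varepsilon^{-p}$. Here $N$ measures the length of the data and $c(d)$ is the cost of handling one term. The exponent $p$ is large but independent of $d$. No integrals are precomputed.

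Analyticity is also necessary: for every other quasi linear $f$ there are sparse problems whose solutions have no separable approximations of polynomial length. For $f=\max$, exponentially many terms can be needed, and a deterministic polynomial-time algorithm of any form would derandomize additive approximate counting for Boolean formulas.

## 1 Introduction

The subject of this paper is the worst case cost of solving

$$V=\Gamma(V):=f(\pi_1+\beta E_1V,\dots,\pi_m+\beta E_mV) \tag{1}$$

by a deterministic algorithm. The unknown is a function of $d$ state variables, the $\pi_k$ are payoffs, the $E_k$ are conditional expectation operators, and $\beta\in(0,1)$. A linear *aggregator* $f$ gives an asset pricing equation. The maximum gives Bellman's equation. The smoothed maximum gives the dynamic logit model of empirical economics, see Rust (1994).

For general Lipschitz data the cost is exponential in $d$, see Chow and Tsitsiklis (1989). Rust (1997) avoided this for a class of problems by randomizing. Bray (2022) showed that in that class almost all state variables must behave nearly like independent uniform noise.

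Rust, Traub and Woźniakowski (2002), henceforth RTW, introduced the class (1) and asked what structure permits a deterministic guarantee. Their answer is that successive variables should matter less and less. The cases in which they verify their conditions have one transition law for all actions, which makes the equation linear. In their autoregressive example the shock variances must diverge, so most variables are again close to uniform noise. Their algorithm also uses precomputed $d$-dimensional integrals whose cost is not counted.

Later work handles persistent states by simulation. Beck, Jentzen, Kleinberg and Kruse (2023) estimate the value at one state at polynomial cost, for finitely many actions and arbitrary transitions. Belomestny (2026a,b) studies the optimal exponents for such estimates. There are also existence theorems for small neural networks with mean square error $\varepsilon$. Jentzen, Kleinberg and Kruse (2025) obtain deep networks for Bellman's equation, and Feng and Lu (2025) obtain shallow networks for continuous-time problems with a sufficiently large discount rate. None of these results is a deterministic algorithm. To our knowledge, no deterministic algorithm polynomial in $d$ and $1/\varepsilon$ was known even for binary logit choice with a Gaussian vector autoregression and bounded trigonometric payoffs.

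We use a different kind of structure. Many laws of motion act explicitly on a family of functions that is closed under multiplication. An autoregression maps plane waves to plane waves, and independent components map product functions to product functions. We call such functions *atoms*. We call the data *sparse* if, to any accuracy $\delta$, they can be written with $N\delta^{-a}$ terms whose coefficients have absolute sum at most $\delta^{-a}$. The length $N$ may grow with $d$, while $a$ is fixed. Our results are as follows.

* **Analytic aggregators preserve sparsity.** For sparse data and real analytic $f$, the fixed point is uniformly within $\varepsilon$ of a sum of $N\varepsilon^{-p}$ atoms, where $p$ depends only on $f$, $\beta$ and $a$. Given the Taylor coefficients of $f$, this sum is computed deterministically at total cost $c(d)N\varepsilon^{-p}$ (Theorem 1). There is no smallness condition on $\beta$ or $a$.
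* **The number of logit actions need not matter.** The same holds for logit choice among $2^d$ actions or a continuum, if the data are sparse jointly in state and action and averaging over actions preserves atoms (Theorem 2).
* **No other aggregator preserves sparsity.** On an explicit family of sparse problems, separable approximations of polynomial length exist if and only if $f$ is real analytic (Theorem 3).
* **The maximum behaves differently.** For sparse data and fixed $\varepsilon$ its cost is $O(c(d)N)$. At $\varepsilon=1/(3d)$, however, separable approximations can need $2^{\Omega(d)}$ terms. A deterministic algorithm polynomial in the input length and $1/\varepsilon$ would derandomize additive approximate counting for Boolean formulas (Corollary 1 and Theorem 4).

RTW suggest smoothing Bellman's equation by adding noise to the payoffs. For sparse data, our results identify exactly which smoothings yield polynomial expansions.

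The proof of Theorem 1 combines three ideas with earlier sources. Computing a quantity from $O(\ln(1/\varepsilon))$ Taylor coefficients by analytic continuation is the interpolation method of Barvinok (2016), made polynomial for bounded degree graphs by Patel and Regts (2017). Here the required domain of analyticity comes from quasi linearity. The coefficients are expectations over branching processes, in the tradition of McKean (1975). Multiplying them out would give $N^{O(\ln(1/\varepsilon))}$ terms, and we avoid this with a signed cubature rule built from expander walks. Our lower bounds use the pattern matrix method of Sherstov (2011). The characterization as a whole resembles the theorem that only analytic functions operate on absolutely convergent Fourier series, see Helson, Kahane, Katznelson and Rudin (1959).

Section 2 defines sparse problems. Section 3 constructs the cubature rule and Section 4 the algorithm. Section 5 treats large action sets, Section 6 proves the converse results, and Section 7 works out two applications. Section 8 discusses limitations. Two technical proofs are in the appendix.

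## 2 The Sparse Contraction Problem

Let $S$ be a measurable space and $\mathcal B$ the space of bounded measurable complex functions on $S$. We write $\|\cdot\|$ for the supremum norm and the associated operator norm. The $\pi_k\in\mathcal B$ are real, and the $E_k$ are Markov operators, which need not have densities.

As in RTW, $f:\mathbb R^m\to\mathbb R$ is *quasi linear* if it is continuous, nondecreasing in each argument, and satisfies $f(y_1+t,\dots,y_m+t)=f(y)+t$. Then $|f(y)-f(y')|\le\|y-y'\|_\infty$, so (1) has a unique bounded real solution $V^*$. Subtracting $f(0)$ from $f$ shifts $V^*$ by a constant, so we assume $f(0)=0$. The main analytic example is the logit aggregator

$$f_\sigma(y)=\sigma\ln\Big(\frac1m\sum_{k=1}^m e^{y_k/\sigma}\Big),\qquad\sigma>0.$$

Nested logit and probit aggregators are also real analytic.

**Definition 1.** A *dictionary* is a subset of $\mathcal B$ that contains the constants and is closed under products and complex conjugation. Its elements are *atoms*.

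**Definition 2.** A *shock model* is a probability space $(\Omega,P)$ with a measurable map $\Phi:S\times\Omega\to S$. An operator $M$ is *elementary* for this model if it maps atoms to atoms and has the form

$$Mh(s)=\int\psi(s,\omega)\,h(\Phi(s,\omega))\,P(d\omega),\qquad \sup_s\int|\psi(s,\omega)|^2P(d\omega)\le1 .$$

We call $\psi$ its *multiplier*. Note that $\|M\|\le1$.

An *expansion* is a finite sum $\sum_i\alpha_iZ_i$ in which the $Z_i$ are atoms of norm at most one, or elementary operators for a common shock model. Its *length* is the number of terms and its *weight* is $\sum_i|\alpha_i|$. An operator is *real* if it preserves real functions. Any expansion can be made real by averaging it with its conjugate. This doubles its length, keeps its weight, and does not increase its distance from a real target.

We use the real number model, with unit cost for arithmetic, comparisons and elementary functions. Let $c(d)\ge1$ bound the cost of multiplying two atoms, conjugating an atom, or evaluating an atom at a point.

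**Definition 3.** Let $N,a\ge1$. A real function or operator is *$(N,a)$-sparse* if, for every $\delta\in(0,1/2]$, one can compute at cost at most $c(d)N\delta^{-a}$ a real expansion that is within $\delta$ of it in norm and has

$$\text{length}\le N\delta^{-a},\qquad\text{weight}\le\delta^{-a}.$$

For an operator we also require that applying any one term to an atom costs at most $c(d)\delta^{-a}$.

Since $\delta\le1/2$, constant factors can be absorbed into $a$.

**Examples.**

1. *Vector autoregressions.* Let $S$ be $\mathbb R^d$ or an invariant Borel subset. The atoms are the plane waves $\alpha e^{\mathrm iw\cdot s}$, with $\alpha\in\mathbb C$ and $w\in\mathbb R^d$. Suppose action $k$ leads to $s'=A_ks+\xi_k$. Then
$$E_k\big(e^{\mathrm iw\cdot s}\big)=\mathbb E\big[e^{\mathrm iw\cdot\xi_k}\big]\,e^{\mathrm i(A_k^Tw)\cdot s},$$
so $E_k$ is elementary. For Gaussian shocks $c(d)=O(d^2)$. The matrices $A_k$ and the covariances are arbitrary. Other shocks are allowed if $c(d)$ covers the evaluation of their characteristic functions.

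2. *Independent components.* Let each of $d$ coordinates take at most $n_0$ values, and let the coordinates follow independent Markov chains given the action. The atoms are the products $\prod_jh_j(s_j)$. Each $E_k$ is elementary, and $c(d)=O(dn_0^2)$.

3. *State dependent switching.* Let $E=\sum_{j=1}^Jq_jR_j$, where $J$ is fixed, the $R_j$ are as in Example 1 or 2, and the probabilities $q_j(s)$ are sparse. Use the shock model that first draws $j$ uniformly. If $g$ is an atom of norm at most one, then $J^{-1/2}gR_j$ is elementary. Hence $E$ is sparse.

4. *Payoffs.* Any real sum of $N$ atoms whose norms have a bounded sum is sparse. This covers networks $\sum_{i\le N}\alpha_i\cos(w_i\cdot s+b_i)$ with $\sum|\alpha_i|$ bounded, and bounded Cobb–Douglas functions in Example 2.

   Call $I(s)$ an *index* if it is affine in Example 1 or additive in Example 2. Then $e^{\mathrm itI}$ is an atom for real $t$. A fixed Lipschitz function of a fixed number of indices with values in $[-1,1]$ is therefore sparse, by periodic extension and trigonometric interpolation.

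   The index put $\max(1-I,0)$ with $0\le I\le N$ is also sparse. Indeed, the $2N$-periodic extension of $\max(1-|x|,0)$ has nonnegative Fourier coefficients that sum to one, and the $j$th is $O(N/j^2)$.

## 3 A Cubature Rule for Products

A product of $u$ averages, each with $\nu$ terms, has $\nu^u$ terms when multiplied out. We show that $\nu C^{u+t}$ terms suffice for accuracy $2^{-t}$ if signed coefficients are allowed.

Expander walks were used to save random bits by Ajtai, Komlós and Szemerédi (1987), and expanders were applied to product tests by Armoni, Saks, Wigderson and Zhou (1996). Reducing the error with signed weights is an idea of Braverman, Cohen and Garg (2020), see also Pyne and Vadhan (2021). We need a version for dependent, unbounded factors.

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $\nu$ be a perfect square and let $u,t$ be positive integers. With at most $\nu C^{u+t}$ operations one can compute a list of at most $\nu C^{u+t}$ pairs $(\mathbf i,\mu_{\mathbf i})\in\{1,\dots,\nu\}^u\times\mathbb R$, with $\sum|\mu_{\mathbf i}|\le C^{u+t}$, such that*

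$$\Big\|\sum_{\mathbf i}\mu_{\mathbf i}\prod_{v=1}^uX_v(i_v)-\prod_{v=1}^u\frac1\nu\sum_{i=1}^\nu X_v(i)\Big\|_{L_2}\le2^{-t}. \tag{2}$$

*This holds for every filtration $\mathcal F_0\subset\dots\subset\mathcal F_u$ and all complex random variables such that $X_v(i)$ is $\mathcal F_v$-measurable and $\mathbb E[|X_v(i)|^2\mid\mathcal F_{v-1}]\le1$.*

*Proof.* Let $J$ be the $\nu\times\nu$ matrix with all entries $1/\nu$, and let $\|\cdot\|_2$ denote the Euclidean and spectral norms. For each square $\nu$ there is an explicit 8-regular graph on $\nu$ vertices with second eigenvalue at most $5\sqrt2$, see Gabber and Galil (1981) and Hoory, Linial and Wigderson (2006, Section 8). A fixed power of its lazy random walk is a symmetric stochastic matrix $G$ with $\|G-J\|_2\le1/4$ and at most $C_0$ nonzero entries per row, where $C_0$ is absolute.

Put $G_0=I$ and $G_l=G^l-G^{l-1}$ for $l\ge1$. Since $\|G^l-J\|_2\le4^{-l}$,

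$$J=\sum_{l\ge0}G_l,\qquad\|G_l\|_2\le5\cdot4^{-l}.$$

Let $D_v$ be the diagonal matrix with entries $X_v(i)$. For deterministic matrices $H_v$ define

$$Y(H_1,\dots,H_{u-1})=\nu^{-1}\mathbf 1^TD_uH_{u-1}D_{u-1}\cdots H_1D_1\mathbf 1 .$$

If a vector $x$ is $\mathcal F_{v-1}$-measurable, then $\mathbb E\|D_vx\|_2^2\le\mathbb E\|x\|_2^2$. Applying this from right to left gives $\|Y\|_{L_2}\le\prod_v\|H_v\|_2$.

The product of averages in (2) equals

$$Y(J,\dots,J)=\sum_{l_1,\dots,l_{u-1}\ge0}Y(G_{l_1},\dots,G_{l_{u-1}}).$$

Keep the terms with $|l|=\sum_vl_v\le L:=4u+t$. The other terms have total $L_2$ norm at most

$$5^u\sum_{|l|>L}4^{-|l|}\le5^u2^{-L}\sum_l2^{-|l|}\le10^u2^{-L}\le2^{-t}.$$

At most $2^{L+u}$ terms are kept. Each is a signed sum of at most $2^u$ expressions $Y(G^{j_1},\dots,G^{j_{u-1}})$ with $\sum_vj_v\le L$. Such an expression is a convex combination of products $\prod_vX_v(i_v)$, indexed by at most $\nu C_0^L$ walks. Listing these walks gives the rule. $\square$

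## 4 The Algorithm

Throughout this section $f$ is quasi linear and real analytic on $\mathbb R^m$, and all $\pi_k$ and $E_k$ are $(N,a)$-sparse. Constants depend only on $f$, $\beta$ and $a$.

We first connect the problem to a trivial one. Put $\eta=(1-\beta)/2$, $\bar\beta=\beta(1+\eta)<1$ and $\delta_l=\eta4^{-l}$. Let $\pi_k^{(l)}$ and $E_k^{(l)}$ be the expansions of Definition 3 with accuracy $\delta_l$. For $Z=\pi_k$ or $Z=E_k$ define

$$Z(z)=zZ^{(0)}+\sum_{l\ge1}z^{l+1}\big(Z^{(l)}-Z^{(l-1)}\big).$$

The differences have norm at most $5\eta4^{-l}$. Hence the series converges for $|z|<4$, with $Z(0)=0$ and $Z(1)=Z$. For $|z|<1$ it can be rearranged as

$$Z(z)=\sum_{l\ge0}(z^{l+1}-z^{l+2})Z^{(l)}. \tag{3}$$

Let $B=2^a+1$. Definition 3 with $\delta=1/2$ gives $\|\pi_k\|\le B-1/2$, so $\|\pi_k^{(l)}\|\le B$. For $z=x\in[0,1)$ the coefficients in (3) are nonnegative and sum to $x$. Thus for every $x\in[0,1]$, both $\pi_k(x)$ and $E_k(x)$ are real, and

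$$\|\pi_k(x)\|\le B,\qquad\beta\|E_k(x)\|\le\bar\beta .$$

Termwise differentiation gives $\|Z'(z)\|\le K:=B+8$ for $|z|\le2$.

**Lemma 2.** *There are constants $\rho>0$ and $C_1$, and a holomorphic map $z\mapsto V(z)\in\mathcal B$ on $U=\{z:\operatorname{dist}(z,[0,1])<\rho\}$, such that $\|V(z)\|\le C_1$, $V(0)=0$, $V(1)=V^*$ and*

$$V(z)=f(Q_1(z),\dots,Q_m(z)),\qquad Q_k(z)=\pi_k(z)+\beta E_k(z)V(z). \tag{4}$$

*Proof.* Put $\Lambda=B/(1-\bar\beta)$ and choose $\lambda>1$ with $\lambda\bar\beta<1$. At real points the partial derivatives of $f$ are nonnegative and sum to one. Hence, for some $r\in(0,1]$, $f$ extends holomorphically to the convex set

$$\mathcal D=\{y\in\mathbb C^m:\operatorname{dist}_\infty(y,[-\Lambda,\Lambda]^m)<r\}$$

and satisfies $\sum_k|\partial_kf|\le\lambda$ there. So $f$ is $\lambda$-Lipschitz on $\mathcal D$ in the maximum norm. Set

$$C_1=\Lambda+\lambda,\qquad\rho=\frac{(1-\lambda\bar\beta)\,r}{2K(1+C_1)}.$$

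Starting from $V_0=0$, define $Q^i(z)=(\pi_k(z)+\beta E_k(z)V_i(z))_{k\le m}$ and $V_{i+1}(z)=f(Q^i(z))$. For $x\in[0,1]$, induction shows that $Q^i(x)$ and $V_i(x)$ are real and bounded by $\Lambda$.

Let $|z-x|<\rho$ with $x\in[0,1]$. Suppose that $\|V_i(z)-V_i(x)\|\le\lambda r/2$, which is true for $i=0$. Then $\|V_i(z)\|\le C_1$ and

$$\|Q^i(z)-Q^i(x)\|\le K\rho(1+C_1)+\bar\beta\lambda r/2=r/2 .$$

Therefore $V_{i+1}(z)$ is defined and $\|V_{i+1}(z)-V_{i+1}(x)\|\le\lambda r/2$.

All values of $Q^i(z)$ lie in a fixed compact convex subset of $\mathcal D$, on which $f$ has bounded second derivatives. So each $V_i$ is holomorphic on $U$ as a $\mathcal B$-valued map. Finally,

$$\|V_{i+1}(z)-V_i(z)\|\le\lambda(\bar\beta+K\rho)\,\|V_i(z)-V_{i-1}(z)\|,$$

and $\lambda(\bar\beta+K\rho)\le(1+\lambda\bar\beta)/2<1$. The iterates converge uniformly on $U$, and their limit has the stated properties. $\square$

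Write $V(z)=\sum_{j\ge1}v_jz^j$ near zero. This series may diverge at $z=1$, but it can be summed at a geometric rate.

**Lemma 3.** *There are a constant $b>1$ and numbers $\tau_{n,j}\in[0,1]$, computable in time polynomial in $n$, such that*

$$\Big\|V^*-\sum_{j=1}^n\tau_{n,j}v_j\Big\|\le\frac{C_1b^{-n}}{b-1}.$$

*Proof.* Let $\kappa=\rho/3$, $\theta=1-e^{-1/\kappa}$ and $b=(1-e^{-1-1/\kappa})/\theta$. Put $\phi(\zeta)=-\kappa\ln(1-\theta\zeta)$, so that $\phi(0)=0$ and $\phi(1)=1$. For $|\zeta|\le b$ we have $-\kappa\le\operatorname{Re}\phi\le1+\kappa$ and $|\operatorname{Im}\phi|<2\kappa$. Hence $\phi(\zeta)\in U$.

By Cauchy's estimate, the $l$th Taylor coefficient of $V\circ\phi$ has norm at most $C_1b^{-l}$. Its Taylor polynomial of degree $n$, evaluated at $\zeta=1$, is therefore within $C_1b^{-n}/(b-1)$ of $V^*$. This value equals $\sum_{j\le n}\tau_{n,j}v_j$, where $\tau_{n,j}$ is the sum of the coefficients of $\phi^j$ up to degree $n$. The coefficients of $\phi^j$ are nonnegative and sum to one. $\square$

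Next we describe the $v_j$. A *labelled tree* $T$ is a rooted ordered tree with at least one edge, in which each non-root vertex $v$ carries a label

$$(k_v,l_v,e_v)\in\{1,\dots,m\}\times\{0,1,2,\dots\}\times\{1,2\}.$$

Its *degree* is $|T|=\sum_v(l_v+e_v)$. We attach functions to the vertices from the leaves upward:

* a leaf $v$ receives $\pi_{k_v}^{(l_v)}$;
* any other non-root vertex $v$ receives $E_{k_v}^{(l_v)}$ applied to the product of its children's functions;
* the root receives the product of its children's functions, which we call $h_T$.

**Lemma 4.** *There are at most $(9m)^j$ labelled trees of degree $j$, and*

$$v_j=\sum_{|T|=j}\alpha_Th_T,\qquad|\alpha_T|\le C_2^{\,j},$$

*for a constant $C_2$ and explicit numbers $\alpha_T$ that depend only on $T$, $f$ and $\beta$.*

*Proof.* Let $f_{k_1\dots k_q}=\partial_{k_1}\cdots\partial_{k_q}f(0)/q!$. By Cauchy's estimate, $|f_{k_1\dots k_q}|\le C_2^q$ for some $C_2\ge1$. For small $z$, (3) and (4) give

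$$V(z)=\sum_{q\ge1}\sum_{k_1,\dots,k_q}f_{k_1\dots k_q}\,Q_{k_1}(z)\cdots Q_{k_q}(z),$$

$$Q_k(z)=\sum_{l\ge0}\sum_{e=1}^2(-1)^{e-1}z^{l+e}\big(\pi_k^{(l)}+\beta E_k^{(l)}V(z)\big).$$

The coefficient of $z^j$ on the right involves only $v_1,\dots,v_{j-1}$. Induction on $j$ gives the tree formula, with $\alpha_T$ equal to the product of:

* $(-1)^{e_v-1}$ for each non-root vertex;
* $\beta$ for each non-root vertex that has children;
* $f_{k_1\dots k_q}$ for each vertex whose children have first labels $k_1,\dots,k_q$.

A tree of degree $j$ has $u\le j$ edges, so $|\alpha_T|\le C_2^{\,j}$. There are at most $4^u$ ordered trees with $u$ edges, $(2m)^u$ choices of the $k_v$ and $e_v$, and $\binom{j-1}{u-1}$ ways to split $j$ into $u$ positive parts. Summing over $u$ gives at most $(1+8m)^j$ trees. $\square$

The cost bound needs the Taylor coefficients of $f$, so we assume:

**(T)** The Taylor coefficients of $f$ at zero up to order $n$ can be computed with $2^{O(n)}$ operations.

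Power series arithmetic shows that (T) holds for the logit and nested logit aggregators.

**Theorem 1.** *Let $f$ be quasi linear and real analytic on $\mathbb R^m$, and let it satisfy (T). For every $\beta\in(0,1)$ and $a\ge1$ there is $p=p(f,\beta,a)$ such that, for any dictionary, if all $\pi_k$ and $E_k$ are $(N,a)$-sparse then $V^*$ is $(N,p)$-sparse.*

*That is, for $\varepsilon\in(0,1/2]$ a deterministic algorithm computes, at total cost at most $c(d)N\varepsilon^{-p}$, an expansion $\hat V$ of length at most $N\varepsilon^{-p}$ and weight at most $\varepsilon^{-p}$ with*

$$\sup_{s\in S}|V^*(s)-\hat V(s)|\le\varepsilon .$$

*Without (T), an expansion with this length, weight and error still exists.*

*Proof.* Choose $n=O(\ln(1/\varepsilon))$ so that the error in Lemma 3 is at most $\varepsilon/2$. Only levels $l<n$ occur in trees of degree at most $n$. Let $\nu$ be the least perfect square with $\nu\ge2N\delta_n^{-a}$.

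*Equal coefficients.* Take the expansion $\sum_i\alpha_iZ_i$ of $\pi_k^{(l)}$ or $E_k^{(l)}$. Cut its $i$th term into $\lceil\nu|\alpha_i|\delta_l^a/2\rceil$ equal pieces. This gives at most $\nu/2+N\delta_l^{-a}\le\nu$ pieces. After padding with zeros, the expansion takes the form

$$2\delta_l^{-a}\cdot\frac1\nu\sum_{i=1}^\nu Z_i',$$

where the $Z_i'$ are again atoms of norm at most one, or elementary operators for a common shock model.

*One tree.* Fix $T$ with $|T|\le n$. Number its non-root vertices $1,\dots,u$ so that parents precede children. By multilinearity,

$$h_T=W_T\,\nu^{-u}\sum_{\mathbf i\in\{1,\dots,\nu\}^u}g_{T,\mathbf i},\qquad W_T=\prod_v2\delta_{l_v}^{-a}\le\big(2(4/\eta)^a\big)^{|T|}.$$

Here $g_{T,\mathbf i}$ is formed like $h_T$, but with only the term $Z'_{i_v}$ at vertex $v$. It is an atom of norm at most one, and it costs $O(n\,c(d)\delta_n^{-a})$ to compute.

Fix $s\in S$ and give the root the state $s$. Visit $v=1,\dots,u$ in order, and let $s^-$ denote the state of the parent of $v$.

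* If $v$ is a leaf, let $X_v(i)$ be the value at $s^-$ of the $i$th atom at $v$.
* Otherwise draw an independent shock $\omega_v$ from the shock model at $v$. Give $v$ the state $\Phi_v(s^-,\omega_v)$. Let $X_v(i)=\psi_{v,i}(s^-,\omega_v)$, where $\psi_{v,i}$ is the multiplier of the $i$th operator at $v$.

The states do not depend on $\mathbf i$, because the operators at each vertex share a shock model. Let $\mathcal F_v$ be generated by the shocks drawn up to step $v$. The hypotheses of Lemma 1 then hold. Given the state of a vertex, the subtrees of its children are independent. Integrating from the leaves upward gives

$$g_{T,\mathbf i}(s)=\mathbb E\prod_{v=1}^uX_v(i_v).$$

Now take expectations in (2). The rule does not depend on $s$, so

$$\Big\|h_T-W_T\sum_{\mathbf i}\mu_{\mathbf i}\,g_{T,\mathbf i}\Big\|\le W_T2^{-t}. \tag{5}$$

*All trees.* By Lemma 4, $\sum_{|T|\le n}|\alpha_T|W_T\le C_3^n$ for a constant $C_3$. Choose $t=O(\ln(1/\varepsilon))$ with $C_3^n2^{-t}\le\varepsilon/2$. The algorithm outputs

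$$\hat V=\operatorname{Re}\sum_{|T|\le n}\tau_{n,|T|}\,\alpha_TW_T\sum_{\mathbf i}\mu_{\mathbf i}\,g_{T,\mathbf i}. \tag{6}$$

Lemmas 3 and 4, together with (5), give $\|V^*-\hat V\|\le\varepsilon$. For a constant $C_4$, the weight of (6) is at most $C_4^{n+t}$ and its length is at most $NC_4^{n+t}$. The cost is at most $c(d)NC_4^{n+t}$. This includes expanding the data, listing the trees, constructing the rules of Lemma 1, and computing all coefficients. Since $n+t=O(\ln(1/\varepsilon))$, the theorem follows. $\square$

Applying an expansion of $E_k$ to (6) gives the choice specific values $\pi_k+\beta E_kV^*$ at polynomial cost. Logit choice probabilities are therefore also approximated uniformly over all states.

**Corollary 1.** *Let $f=\max$ and let the data be $(N,a)$-sparse. A uniform $\varepsilon$-approximation of $V^*$ can be computed deterministically at cost $C(\varepsilon,m,\beta,a)\,c(d)N$.*

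*Proof.* We have $0\le\max_ky_k-f_\sigma(y)\le\sigma\ln m$, so the two fixed points differ by at most $\sigma\ln m/(1-\beta)$. Choose $\sigma$ so that this is at most $\varepsilon/2$, and apply Theorem 1 with accuracy $\varepsilon/2$. $\square$

## 5 Large Action Sets

A firm that makes a binary decision for each of $d$ products has $2^d$ actions, so $m$ cannot be treated as a constant. For logit choice this can be handled as follows.

Let actions range over an arbitrary probability space with law $P_0$, and include the action $k$ in the state. Let $E$ move $s$ according to $(s,k)$, and let $R$ redraw $k$ from $P_0$. The logit equation becomes

$$V=F(\pi+\beta EV),\qquad F(Q)=\sigma\ln R\big(e^{Q/\sigma}\big). \tag{7}$$

The right side is a $\beta$-contraction on real bounded functions, and its fixed point depends on $s$ alone. The operator $R$ preserves atoms in Example 2 when $P_0$ is a product law. It does so in Example 1 when $k$ is a Gaussian control vector.

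**Theorem 2.** *Suppose that $\pi$ and the Markov operator $E$ are $(N,a)$-sparse on the space of state-action pairs. Suppose also that $R$ maps atoms to atoms at cost at most $c(d)$. Then the solution of (7) is $(N,p)$-sparse, where $p$ depends only on $\sigma$, $\beta$ and $a$.*

*Proof.* Let $0<r\le\min(1,\sigma)$. On the convex set $\{Q:\|\operatorname{Im}Q\|<r\}$ we have

$$\operatorname{Re}R\big(e^{Q/\sigma}\big)\ge\cos(r/\sigma)\,R\big(|e^{Q/\sigma}|\big)\ge\cos(r/\sigma)\,e^{-\|Q\|/\sigma}.$$

So $F$, with the principal logarithm, is holomorphic there. Its derivative is $h\mapsto R(he^{Q/\sigma})/R(e^{Q/\sigma})$, which has norm at most $1/\cos(r/\sigma)$. For small $r$ this is at most $\lambda$. Also, for real $Q$, $F(Q)$ is real and $\|F(Q)\|\le\|Q\|$. The proofs of Lemmas 2 and 3 use only these properties, so both lemmas hold with $F$ in place of $f$.

Near zero,

$$F(Q)=\sigma\sum_{q\ge1}\frac{(-1)^{q-1}}q\Big(\sum_{i\ge1}\frac{R(Q^i)}{\sigma^i\,i!}\Big)^q .$$

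The trees of Lemma 4, with $m=1$, change in one way. The children of each vertex are divided into nonempty consecutive groups, and each group hangs from a new vertex that applies $R$. A tree of degree $j$ has at most $2^j$ such divisions and gains at most $j$ vertices. Its coefficient is at most $\max(\sigma,1/\sigma)^{2j}$ in absolute value.

The operator $R$ is elementary with multiplier one. At each new vertex we therefore redraw the action and put $X_v(i)=1$. The proof of Theorem 1 now applies with $u\le2n$. $\square$

## 6 The Necessity of Analyticity

Split the state into two halves, $s=(x,y)$. Let $\operatorname{rk}_\varepsilon(V)$ be the least number of terms in a sum $\sum_ig_i(x)h_i(y)$ that is uniformly within $\varepsilon$ of $V$. The factors may be arbitrary complex functions. This number is a lower bound on the size of an approximation by plane waves, monomials, sparse grid basis functions or any other products. It also bounds from below the middle rank of a tensor train that lists $x$ before $y$. Tensor trains are used for Bellman equations by Oster, Sallandt and Schneider (2019).

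For $B>0$ and $n\ge1$, consider the problem with $d=2mn$ and

$$E_k=I,\qquad\pi_k(x,y)=\frac Bn\sum_{j=1}^n\sqrt2\cos(x_{kj}+y_{kj}). \tag{8}$$

This is a case of Example 1. Its data are $(n,a)$-sparse with $a$ depending only on $B$. Its solution is $V^*=f(\pi_1,\dots,\pi_m)/(1-\beta)$.

Restrict each $x_{kj}$ to four points with $e^{\mathrm ix}\in\{\pm1,\pm\mathrm i\}$. Restrict each $y_{kj}$ to four points with $\sqrt2e^{\mathrm iy}\in\{\pm1\pm\mathrm i\}$. The values of $\sqrt2\cos(x+y)$ then form the matrix

$$H=\begin{pmatrix}1&1&-1&-1\\1&-1&-1&1\\-1&-1&1&1\\-1&1&1&-1\end{pmatrix}.$$

The next lemma is a form of Sherstov's (2011) bound on approximate rank. The appendix gives a proof.

**Lemma 5.** *Let $\varphi:\{\pm1\}^q\to[-B,B]$. Suppose that no real polynomial of degree less than $D$ is uniformly within $2\varepsilon$ of $\varphi$. Then every complex matrix that is entrywise within $\varepsilon$ of $\big(\varphi(H_{x_1y_1},\dots,H_{x_qy_q})\big)_{x,y}$ has rank at least $2^D\varepsilon^2/(B+\varepsilon)^2$.*

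We apply it with $q=mn$ and $\varphi(z)=f(B\bar z_1,\dots,B\bar z_m)$, where $\bar z_k$ is the mean of the $k$th block of $n$ signs. The matrix in the lemma is then a restriction of $(1-\beta)V^*$, so the lemma bounds $\operatorname{rk}_\varepsilon(V^*)$ from below.

We also use symmetrization. Averaging a polynomial over permutations within each block gives a polynomial in the block means. This increases neither its degree nor its distance from $\varphi$.

**Theorem 3.** *Let $f$ be quasi linear and $\beta\in(0,1)$. The following are equivalent.*

1. *$f$ is real analytic on $\mathbb R^m$.*
2. *For every $B>0$ there are $C$ and $p$ such that the solutions of (8) satisfy $\operatorname{rk}_\varepsilon(V^*)\le C(d/\varepsilon)^p$ for all $n$ and all $\varepsilon\in(0,1/2]$.*

*Proof.* Plane waves are separable, so Theorem 1 shows that 1 implies 2.

Assume 2, fix $B$, and take $\varepsilon=1/n$. By Lemma 5 and symmetrization, there is a polynomial $P_n$ in $m$ variables, of degree less than $D=O(\ln n)$, with

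$$|P_n(t)-f(Bt)|\le2/n\qquad\text{for }t\in\{-1,-1+2/n,\dots,1\}^m .$$

Let $M$ be the maximum of $|P_n|$ on $[-1,1]^m$. Markov's inequality for polynomials gives $|\partial_kP_n|\le D^2M$ on this cube. Every point of the cube is within $1/n$ of a grid point in each coordinate. Hence $M\le B+2+mD^2M/n$, so $M\le2(B+2)$ for large $n$. Since $f$ is Lipschitz, it follows that

$$\max_{t\in[-1,1]^m}|P_n(t)-f(Bt)|=O\big((\ln n)^2/n\big).$$

Thus $P_{4^{l+1}}-P_{4^l}$ has degree at most $C'l$, for a constant $C'$, and is $O(2^{-l})$ on the cube.

For $\varrho>1$, consider the region bounded by the ellipse with foci $\pm1$ and semiaxis sum $\varrho$. Bernstein's inequality says that a polynomial of degree $j$ bounded by one on $[-1,1]$ is bounded by $\varrho^j$ on this region. Applying it in each variable, the difference above is $O(2^{-l}\varrho^{mC'l})$ on the product of $m$ such regions.

For $\varrho$ close to one these bounds are summable. So $P_{4^l}$ converges to a holomorphic extension of $t\mapsto f(Bt)$ on a complex neighborhood of the cube. As $B$ is arbitrary, $f$ is real analytic. $\square$

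Even infinite differentiability of $f$ is therefore not enough. For the maximum the failure is exponential, and there is a further obstacle that applies to algorithms of every form.

**Theorem 4.** *Let $m=2$, $f=\max$ and $\beta\in(0,1)$.*

*(a) There is an absolute constant $c_0>0$ such that the solution of (8) with $B=1$ satisfies $\operatorname{rk}_{1/(3d)}(V^*)\ge2^{c_0d}$ for all large $d$ divisible by 8.*

*(b) Fix a rational $\beta$. Consider the problems of Example 2 with rational data and with payoffs given as expansions of weight at most 2. Suppose a deterministic Turing machine approximates $V^*$ at a given state within $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. Then the fraction of satisfying assignments of an arbitrary Boolean formula can be approximated within $1/10$ in deterministic polynomial time.*

*Proof.* (a) Here $d=4n$, $n$ is even, and $\varepsilon=1/(12n)$. Suppose a polynomial is within $2\varepsilon$ of $\varphi$. Symmetrize it and set the second block mean to zero. This gives a univariate polynomial $P$, of no larger degree, that is within $1/(6n)$ of $\max(t,0)$ at the points $t_i=-1+2i/n$. The polynomial

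$$i\mapsto\frac n2\big(P(t_{i+1})-P(t_i)\big),\qquad i=0,\dots,n-1,$$

is then within $1/6$ of the indicator of $i\ge n/2$. So it approximates the majority function of $n-1$ bits. Paturi (1992) proved that approximating majority within $1/3$ requires degree $\Omega(n)$. Lemma 5 therefore gives rank at least $2^{\Omega(n)}/(12n+1)^2$.

(b) By Spira (1971), a formula can be converted in polynomial time into an equivalent formula of logarithmic depth. Using De Morgan's laws and padding, we may take it to be a complete binary tree of AND and OR gates. Let its height be $h$, so that it has $2^h$ leaves, each carrying a literal.

Each variable of the formula becomes a component with values in $\{*,0,1\}$. It moves from $*$ to a fair random bit and then stays fixed. One more component records a position. This is a start state, a vertex of the formula, or an absorbing sink with zero payoff. Put $\alpha_j=2^{-h}(\beta/2)^j$, and define the actions as follows.

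* At the start, both actions pay zero and lead to the root.
* At a leaf, both actions pay $\alpha_0$ if the literal is true and zero otherwise. Both lead to the sink.
* At an OR gate, action $k$ pays zero and leads to child $k$ or to the sink with equal probability.
* At an AND gate of height $j$, action 1 pays $-\alpha_j$ and leads to a uniformly chosen child. Action 2 pays zero and leads to the sink.

The components move independently given the action. Each payoff consists of one atom of norm $2^{-h}$ for each leaf, and one function of the position with norm at most one. Its weight is therefore at most 2.

Once the bits are drawn, the value at a vertex of height $j$ is $\alpha_j$ times its truth value. This follows by induction: if the children have truth values $b_1$ and $b_2$, an OR gate has value $\alpha_j\max(b_1,b_2)$ and an AND gate has value $\alpha_j\max(b_1+b_2-1,0)$.

Hence the value at the start is $\beta\alpha_h$ times the fraction of satisfying assignments. Accuracy $\varepsilon=\beta\alpha_h/10$ suffices, and $1/\varepsilon$ is polynomial in the size of the formula. $\square$

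The counting problem in (b) is easy by random sampling. We know of no deterministic polynomial-time algorithm for it.

## 7 Examples: Nonlinear Dynamics and Asset Pricing

Definition 2 allows unbounded multipliers so that it can cover nonlinear laws of motion. Consider

$$s'=As+\Sigma\big(\chi(s)+\xi\big),\qquad\chi(s)=\frac1N\sum_{i=1}^Ng_i(s)\,y_i . \tag{9}$$

Here $A$ and $\Sigma$ are arbitrary $d\times d$ matrices and $\xi$ is standard normal. The $g_i$ are plane waves of norm at most one, the $y_i\in\mathbb R^d$ satisfy $\|y_i\|_2\le B$, and $\chi$ is real. Thus the nonlinear part of the drift is a network with one hidden layer of arbitrary width, and its size is bounded in units of the shock.

**Theorem 5.** *The operator $E$ of (9) is $(N,a)$-sparse in the plane wave dictionary, with $c(d)=O(d^2)$ and with $a$ depending only on $B$.*

*Consequently, let $f$ be as in Theorem 1. Let each action have a law of motion (9), and a payoff that is a sum of $N$ cosines with absolute coefficient sum at most $B$. Then $V^*$ can be approximated within $\varepsilon\le1/2$ on all of $\mathbb R^d$ at cost $O(d^2N\varepsilon^{-p})$, where $p=p(f,\beta,B)$.*

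*Proof.* By padding we may assume that $N$ is a square. This multiplies $N$ and $B$ by at most four. For the shock model take a $d$-dimensional Brownian motion $W$ on $[0,1]$ and $\Phi(s,W)=As+\Sigma W_1$.

For bounded $h$, the function $y\mapsto\mathbb E\,h(As+\Sigma(y+W_1))$ is a Gaussian convolution, and so it is entire. Expand it at zero and evaluate at $y=\chi(s)$. In the term of order $q\ge1$, write $W_1=q^{-1/2}\sum_{j\le q}\xi_j$, where the $\xi_j=\sqrt q\,(W_{j/q}-W_{(j-1)/q})$ are independent and standard normal. Integrating by parts once in each $\xi_j$ gives

$$Eh(s)=\sum_{q\ge0}\frac{(B\sqrt q)^q}{q!}\,\mathbb E\Big[h(As+\Sigma W_1)\prod_{j=1}^q\frac1N\sum_{i=1}^NX_j(i)\Big],\qquad X_j(i)=g_i(s)\,\frac{y_i\cdot\xi_j}B .$$

For $q=0$ the coefficient and the product are both one. The coefficients are at most $C_B2^{-q}$, with $C_B$ depending only on $B$. For each $q$, the $X_j(i)$ satisfy the hypotheses of Lemma 1.

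Discard the terms with $q>t$, and apply Lemma 1 to those with $1\le q\le t$. The total error in operator norm is at most $2C_B2^{-t}$. Each resulting operator has a multiplier $\prod_jX_j(i_j)$ of $L_2$ norm at most one. It maps $e^{\mathrm iw\cdot s}$ to

$$e^{-\|\Sigma^Tw\|_2^2/2}\;e^{\mathrm i(A^Tw)\cdot s}\prod_{j=1}^q\frac{\mathrm i\,(y_{i_j}\cdot\Sigma^Tw)}{B\sqrt q}\,g_{i_j}(s),$$

which is an atom computable at cost $O(d^2+qd)$. The expansion has length $N2^{O(t)}$ and weight $C_B2^{O(t)}$. Taking $t=\lceil\log_2(2C_B/\delta)\rceil$ and passing to the real part proves sparsity. The second claim follows from Theorem 1. $\square$

We finally return to the setting of RTW, where the payoffs are known only through function values. Let $F_{d,\gamma}$ be their weighted Sobolev space on $[0,1]^d$. It is the Hilbert space with reproducing kernel $\prod_j(1+\gamma_j\min(s_j,t_j))$.

**Corollary 2.** *Let $f$ be as in Theorem 1. Let $0<\gamma_j\le1$ and $\sum_j\gamma_j^q<\infty$ for some $q\in(0,1)$. Suppose that the payoffs lie in the unit ball of $F_{d,\gamma}$, and that the transition densities are products $\prod_jp_{kj}(t_j\mid s_j)$ of factors that are $L$-Lipschitz in both arguments.*

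*Then for $\varepsilon\le1/2$, a uniform $\varepsilon$-approximation of $V^*$ can be computed from at most $\varepsilon^{-p}$ payoff values, with $p$ independent of $d$ and $L$. The number of density values and arithmetic operations is polynomial in $d$, $L$ and $1/\varepsilon$.*

The proof is in the appendix. After rescaling the cube, the corollary covers the truncated normal pricing model in Section 7 of RTW whenever the shock variances are bounded away from zero. The variances need not diverge, the dynamics may depend on the action, and no integrals are precomputed. The price is a much larger exponent than theirs.

## 8 Conclusion

For sparse data, real analyticity of the aggregator is exactly the condition under which quasi linear fixed points always have separable approximations of polynomial length. When it holds and the Taylor coefficients are computable, formula (6) produces such an approximation deterministically, with a guarantee at every state. This includes dynamic logit models in which every variable is persistent and none is negligible.

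The results have four limitations.

* The exponent $p$ is very large. For the logit aggregator, our proof gives a bound that is exponential in powers of $1/\sigma$ and $1/(1-\beta)$. We do not propose (6) as a practical method.
* Payoffs, and the weights of their expansions, are controlled independently of $d$. This excludes unbounded linear utility, and total profits that grow with $d$ while $\sigma$ stays fixed.
* Outside cases such as Corollary 2, the algorithm needs the expansions of the data. Function values alone are not shown to suffice.
* Theorems 3 and 4(a) concern separable approximations only, and Theorem 4(b) is a reduction. They do not decide the conjecture of RTW about the unsmoothed Bellman equation in weighted Sobolev spaces, where precomputation is free.

The main question we leave open is whether $p$ can be made polynomial in $1/\sigma$ and $1/(1-\beta)$.

## 9 Appendix

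### 9.1 Proof of Lemma 5

By linear programming duality there is a real function $\psi$ on $\{\pm1\}^q$ that is orthogonal to all polynomials of degree less than $D$ and satisfies

$$\sum_z|\psi(z)|=1,\qquad\sum_z\psi(z)\varphi(z)>2\varepsilon .$$

Write $\psi(z)=\sum_{|I|\ge D}\hat\psi_I\prod_{j\in I}z_j$. Then $|\hat\psi_I|\le2^{-q}$.

Let $\Psi$ be the $4^q\times4^q$ matrix with entries $\psi(H_{x_1y_1},\dots,H_{x_qy_q})$. We have $\Psi=\sum_I\hat\psi_IH_I$, where $H_I$ is the tensor product with $H$ in the positions of $I$ and the all-ones matrix elsewhere.

The rows and columns of $H$ sum to zero. So distinct $H_I$ have orthogonal row spaces and orthogonal column spaces. The spectral norms of $H$ and of the all-ones matrix are $2\sqrt2$ and 4. Therefore

$$\|\Psi\|_2=\max_I|\hat\psi_I|\,\|H_I\|_2\le2^q\,2^{-D/2}.$$

The matrix $H$ has eight entries of each sign, so each $z$ arises from $8^q$ pairs $(x,y)$. If $W$ is a matrix as in the lemma, it follows that $|\sum_{x,y}W_{xy}\Psi_{xy}|\ge\varepsilon8^q$.

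This sum is also at most $\|\Psi\|_2$ times the trace norm of $W$. The trace norm is at most $\sqrt{\operatorname{rank}W}$ times the Frobenius norm, which is at most $4^q(B+\varepsilon)$. Hence

$$\varepsilon\le\sqrt{\operatorname{rank}W}\,(B+\varepsilon)\,2^{-D/2}.\qquad\square$$

### 9.2 Proof of Corollary 2

*Reduction to Example 2.* Let $\bar s$ be $s$ rounded down to the grid $\{0,1/n_0,\dots,1-1/n_0\}^d$. On this grid, define one-dimensional transition probabilities by normalizing the grid values of each $p_{kj}$. Given $s$, the true law of the rounded next state is within $O(dL/n_0)$, in total variation, of the product of these laws at $\bar s$. The reproducing property gives

$$|\pi_k(s)-\pi_k(\bar s)|^2\le\prod_j(1+\gamma_js_j)-\prod_j(1+\gamma_j\bar s_j)=O(1/n_0).$$

Let $\bar V$ solve the grid problem, and put $W(s)=\bar V(\bar s)$. Then $\|\Gamma(W)-W\|=O(n_0^{-1/2}+dL/n_0)$. By the contraction property, some $n_0=O(\varepsilon^{-2}+dL/\varepsilon)$ gives $\|V^*-W\|\le\varepsilon/2$. It remains to show that the payoffs are $(1,a)$-sparse, with $a$ independent of $d$.

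*Expansion of the payoffs.* In coordinate $j$, an orthonormal basis consists of the constant 1 and the integrated Haar functions multiplied by $\sqrt{\gamma_j}$. Level zero is $\sqrt{\gamma_j}\,s_j$. Level $l\ge1$ consists of $2^{l-1}$ nonoverlapping hat functions, each with squared height at most $\gamma_j2^{-l}$.

The tensor basis of $F_{d,\gamma}$ splits into blocks, indexed by a set $I$ of active coordinates and by levels $(l_j)_{j\in I}$. At every point, the squares of the functions in one block sum to at most $\omega=\prod_{j\in I}\gamma_j2^{-l_j}$. Moreover,

$$\sum_{\text{blocks}}\omega^q\le Z:=\prod_{j\ge1}\Big(1+\frac{\gamma_j^q}{1-2^{-q}}\Big)<\infty .$$

Keep the blocks with $\omega\ge\tau$. There are at most $Z\tau^{-q}$ of them. They can be listed by a search from the constant block, because adding a coordinate or raising a level never increases $\omega$. By the Cauchy–Schwarz inequality, the uniform error is at most $(Z\tau^{1-q})^{1/2}$.

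Each coefficient is a tensor product of first and second differences, so it uses at most $3^{|I|}$ function values. A retained block therefore needs at most

$$\prod_{j\in I}\big(3\cdot2^{l_j}\big)\le\tau^{-1}\prod_{j\ge1}\max(1,3\gamma_j)$$

values. The coefficients have modulus at most one, and the basis functions are product atoms of norm at most one.

Take $\tau=(\delta^2/Z)^{1/(1-q)}$. The length, the weight and the number of function values are then at most $\delta^{-a}$, with $a$ independent of $d$. Apply Theorem 1 to the grid problem, with $c(d)=O(dn_0^2)$ and accuracy $\varepsilon/2$. Its algorithm evaluates the payoffs only to form these expansions, which gives the stated count. $\square$
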